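# Social Learning with Coordination Motives and Unshared Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities of a fixed size act in sequence, each playing a finite game whose payoffs depend on an unknown binary state. Two action profiles are strict equilibria in both states. Society learns if the probability of playing the one assigned to the true state tends to one. Song (2015) found that such coordination motives help learning when a community shares its signal, and cause herding on a line when it does not. I show that sharing is unnecessary. Signals are private and conditionally independent, with a continuous and strictly monotone likelihood ratio. There is no public randomization, and the game satisfies a generic regularity condition. If community $t$ observes its last $K(t)$ predecessors, with $K(t)$ and $t-K(t)$ nondecreasing, then some equilibrium learns if and only if $K(t)\to\infty$, whether beliefs are bounded or unbounded. The best error has order $1/K(t)$, and for slowly growing windows the best constant is exactly one. Growing neighborhoods also characterize learning on transitive networks. In Song's game with complete observation, the best equilibrium error is $\kappa/t$ for an explicit $\kappa$. This constant stops improving once signals are precise enough, because past play must supply randomness as well as evidence.

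## 1 Introduction

A society that learns by watching its own past needs some of its members to keep acting on private information. In the standard model they eventually refuse. When signals have bounded strength, the public record comes to outweigh any one of them, and a wrong choice can last forever [3, 4, 15].

Song [16] observed that coordination motives change this reasoning. Suppose that decisions are made by successive communities, and that an agent would rather be wrong with her peers than right alone. If the community shares a signal, then following it is an equilibrium however strong the public evidence is. Song used this to obtain accuracy arbitrarily close to one under bounded beliefs. He also showed that when signals are private and each community sees only the previous one, symmetric equilibria fail to learn even under unbounded beliefs. Together, these results suggest that coordination is useful only to groups that already pool their information.

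Many groups do not. Consider successive cohorts of firms choosing between two technical standards. The firms in a cohort need to be compatible, and all of them know what recent cohorts adopted, but each keeps its own test results. Can such an industry find the better standard, and how quickly?

I answer these questions for communities of a fixed size with conditionally independent private signals and no public randomizing device. The community may play any *regular* finite game with two *conventions*, meaning profiles that are strict equilibria in both states. Regularity holds for almost all payoffs, and it always holds in Song's game when coordination is strong. There are three findings.

First, suppose that the observation structure is a moving window or is transitive. Then an equilibrium with exact asymptotic learning exists if and only if the number of observed communities tends to infinity (Theorem 1). The distinction between bounded and unbounded beliefs plays no part. The weakest signals suffice with a window that grows arbitrarily slowly, and the strongest fail with any bounded window.

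Second, with a moving window of length $K(t)\to\infty$, the best equilibrium error has order $1/K(t)$ (Theorem 2). If the window grows slowly, the best constant is one, for all payoffs and signals in the model (Theorem 3).

Third, in Song's game with complete observation, the best equilibrium error is $\kappa/t$, and I compute $\kappa$ (Theorem 4). It is governed by the smaller of an entropy and a Kullback–Leibler divergence. Beyond a finite level of precision, better signals do not lower it.

The mechanism begins with a third equilibrium that lies between the two conventions. In it, agents use their signals, and it exists at every public belief. A community that plays it is quite likely to err, so each community must be unlikely to play it. Only earlier actions can select these communities at random. The observed past must therefore hold a growing amount of randomness, in addition to evidence about the state.

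Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 treats the possibility of learning and Section 5 its speed. Section 6 examines the assumptions, and Section 7 concludes. The Appendix contains the proofs.

## 2 Literature Review

Banerjee [3] and Bikhchandani, Hirshleifer and Welch [4] introduced the sequential model. Smith and Sørensen [15] identified the role of unbounded beliefs, and Acemoglu et al. [1] extended the analysis to networks. My starting point is Section 6.2 of Song [16]. There is a later journal version with Zhang [17], which I have not consulted, so my comparisons refer to the 2015 paper.

Arieli [2] studies generations that play a state-dependent game with private signals and observe the whole history. He gives a condition on signals that characterizes asymptotic learning, and shows that bounded signals sometimes suffice. The games studied here always have an equilibrium that reveals nothing, so I ask what the best equilibrium can achieve. Monzón [13] obtains learning with payoff interdependence and unbounded signals in large anonymous games.

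The idea of letting past actions choose who supplies new information is not mine. Cheng, Hann-Caruthers and Tamuz [5] use it in a protocol for cooperative agents. Sugano [18] uses it to build a deterministic network, tailored to the signals, on which agents without externalities learn from bounded beliefs in every equilibrium. Here the network is given. It may be the complete network, on which such agents fail to learn.

Peres et al. [14] find a sharp rate of order $1/t$ when randomly chosen agents are assumed to reveal their signals. In my model revelation must be an equilibrium and the randomness must be generated by play. The second requirement produces the entropy term in $\kappa$.

Cover [6] and Drakopoulos, Ozdaglar and Tsitsiklis [7] study designed decision rules with finite memory. The latter show that observing two predecessors suffices. If a community shared its signal, their rule would be an equilibrium, since any way of choosing between the conventions would be. Theorem 1 shows that with private signals no fixed window suffices.

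Finally, my proof that informative equilibria exist adapts the index argument that Gül, Pearce and Stacchetti [9] use to count mixed equilibria.

## 3 Model

### 3.1 Private Signal Structure

The state $\theta\in\{0,1\}$ has a uniform prior. At each date $t=1,2,\dots$ a new community of $Q\ge2$ agents arrives. Each agent privately sees a signal in $(-1,1)$. Given $\theta$, all signals are independent with distribution $F_\theta$. As in [16], the densities $f_0,f_1$ are continuous and positive, and $f_1/f_0$ is strictly increasing.

Private beliefs are *bounded* if $\log(f_1/f_0)$ is bounded. None of the four theorems assumes this or its negation.

### 3.2 The Sequential Decision Process

The members of a community move simultaneously. Member $i$ chooses from a finite set $A_i$ and receives $u_i(\theta,a)$, where $a\in A=\prod_iA_i$ is her community's action profile. Coordination motives take the following form. There are two distinct profiles $c^0$ and $c^1$, the **conventions**, and each is a strict Nash equilibrium in both states. I call $c^\theta$ correct in state $\theta$.

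The leading example is **Song's game**. Here $A_i=\{0,1\}$. An agent whose action is taken by $m$ members, herself included, receives $U(m)$ if it matches the state and $W(m)$ otherwise. Both functions are strictly increasing, $U>W$, and coordination is strong:
$$W(Q)>U(1).$$
The conventions are the two unanimous profiles. The general model also allows heterogeneous preferences and coordination motives whose strength depends on the state, two extensions proposed in [16].

Write $a^t$ for the profile played at date $t$. Before moving, all members of community $t$ observe $h^t=(a^\tau)_{\tau\in B^t}$. The neighborhoods $B^t\subset\{1,\dots,t-1\}$ are deterministic and commonly known. There is no communication and no public randomizing device.

### 3.3 Perfect Bayesian Equilibrium

Let $p=\mathcal P(\theta=1\mid h^t)$ be the *public belief*. A *stage equilibrium at $p$* is a Bayesian Nash equilibrium of one community's game with prior $p$. An *equilibrium* prescribes a stage equilibrium after every observation, with $p$ given by Bayes' rule whenever possible. The negative results allow mixed strategies. The constructions use pure strategies and prescribe $c^0$ off the equilibrium path.

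For $p\in[0,1]$, let $I(p)$ be the closure of the set of posteriors that one signal can produce from $p$. A profile $a$ is a *cascade at $p$* if each $a_i$ is a best response to $a_{-i}$ at every belief in $I(p)$. Agent $i$ is *firm* in this cascade if $a_i$ is her only best response at every such belief.

**Definition 1.** The game is **regular** if both of the following hold.

- (R1) There is no nondegenerate mixed action profile at which every agent is indifferent, in each state, among all the actions she uses.
- (R2) In every cascade at most one agent fails to be firm, and at $p\in\{0,1\}$ all agents are firm.

I assume regularity from now on. For given signals it excludes a null set of payoffs. A failure of (R1) imposes $2k$ independent linear restrictions on payoffs at some point of a $k$-dimensional family of mixed profiles, with $k\ge1$. A failure of (R2) requires a payoff tie within a state, or an equation between the payoffs of two different agents.

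Song's game is always regular. When $k$ others choose 1, the gains from choosing 1 in the two states are
$$g_1(k)=U(k+1)-W(Q-k),\qquad g_0(k)=W(k+1)-U(Q-k).$$
Since $g_1>g_0$, condition (R1) holds. Since both gains increase strictly in $k$, the only cascades are the conventions, and in these everyone is firm.

For a stage equilibrium, write $x^\theta$ for the distribution of the action profile in state $\theta$.

**Proposition 1.** *There are $\gamma>0$ and $\rho<1$ such that the following hold at every $p\in(0,1)$.*

*(a) Both conventions are stage equilibria. Every other stage equilibrium gives each convention probability at most $1-\gamma$ in each state.*

*(b) Some stage equilibrium in pure strategies satisfies*
$$\max_{\theta,a}x^\theta(a)\le\rho,\qquad \sum_{a\in A}\sqrt{x^0(a)x^1(a)}\le\rho. \tag{1}$$

I call any stage equilibrium other than a convention a **trial**, and I call a trial **informative** if it satisfies (1). Part (b) says that a community can always produce both randomness and evidence. Part (a) says that it cannot do so at a small risk of error.

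### 3.4 Learning

**Definition 2.** The **error** at date $t$ is $\varepsilon_t=\mathcal P(a^t\ne c^\theta)$. An equilibrium has **asymptotic learning** if $\varepsilon_t\to0$.

In Song's game this is the definition used in [16]. It requires more than convergence of beliefs. Holding trials at a fixed infinite set of dates violates it, however sparse the set is.

## 4 Results on the Possibility of Learning

### 4.1 Two Classes of Observation Structures

**Definition 3.** The observation structure is a **moving window** if $B^t=\{t-K(t),\dots,t-1\}$, where $K(t)$ and $t-K(t)$ are nondecreasing. It is **transitive** if $\tau\in B^t$ implies $B^\tau\subset B^t$.

A moving window describes a society that permanently forgets old actions. The line is the case $K(t)=1$ for $t\ge2$. Transitivity is a deterministic counterpart of Song's complete observations. The complete network, $K(t)=t-1$, belongs to both classes.

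### 4.2 Main Result

**Theorem 1.** *Suppose that the observation structure is a moving window or is transitive. An equilibrium with asymptotic learning exists if and only if $|B^t|\to\infty$.*

To see why a bounded window fails, fix what some community observes. Play from then on is deterministic until the next trial. A trial must eventually come, since otherwise the same actions would follow in both states. Its date is determined by the observation that we fixed. That observation must therefore be unlikely if the error at that date is to be small. But a bounded window has boundedly many realizations, and they cannot all be unlikely.

With a growing window, the difficulty is that trial outcomes pass out of sight. The construction keeps rewriting them. Almost all communities play the convention favored by the outcomes so far. A few play the other convention, which I call making a **mark**, and the dates of the marks encode the outcomes. Since the outcomes are random, the code can be chosen so that every community is unlikely to make a mark or hold a trial.

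## 5 Results on the Speed of Learning

### 5.1 Moving Windows

**Theorem 2.** *For every moving window with $K(t)\to\infty$, some equilibrium has $\varepsilon_t=O(1/K(t))$, and no equilibrium has $\varepsilon_t=o(1/K(t))$.*

The construction remains an equilibrium, with the same error, if communities observe additional predecessors.

Say that the window *grows slowly* if $K(t)\to\infty$ and $K(t+K(t))/K(t)\to1$. Examples are $K(t)\sim\log t$ and $K(t)\sim t^b$ with $0<b<1$.

**Theorem 3.** *For every slowly growing moving window,*
$$\inf_{\text{equilibria}}\ \limsup_{t\to\infty}K(t)\,\varepsilon_t=1.$$

A society that learns must thus make one mistake per window, and it need make hardly more. Neither the payoffs nor the signals affect this constant.

### 5.2 Complete Observation

When nothing is forgotten, marks are unnecessary and the cost of trials determines the rate. I compute it for Song's game. In this game all members of a community have the same probability $e_t$ of choosing the wrong action (Lemma 3).

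If each other member is wrong independently with probability $y$, the gain from being wrong is
$$\Gamma(y)=\mathbb E[W(k+1)-U(Q-k)],\qquad k\sim\mathrm{Binomial}(Q-1,y).$$
This function is strictly increasing and has a root $q\in(1/2,1)$, which is the mixed equilibrium of the game with a known state. Define
$$H(y)=-y\log y-(1-y)\log(1-y),\qquad d(y\|z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}.$$
Let $\alpha_\theta$ and $\beta_\theta$ be the largest and smallest values of $F_{1-\theta}(E)$ over signal sets $E$ with $F_\theta(E)=q$. Put
$$d_\theta=\begin{cases}d(q\|\alpha_\theta)&\text{if }\beta_\theta>1-q,\\ \max\{d(q\|\alpha_\theta),\,d(q\|\beta_\theta)\}&\text{if }\beta_\theta\le1-q.\end{cases}$$
The second case arises because precise signals also support trials in which agents act against their signals.

**Theorem 4.** *In Song's game on the complete network,*
$$\min_{\text{equilibria}}\ \limsup_{t\to\infty}t\,e_t=\kappa:=\frac q{2Q}\sum_{\theta=0}^1\frac1{\min\{H(q),d_\theta\}}.$$

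Near certainty about $\theta$, a trial makes each agent wrong with probability about $q$. It yields entropy $QH(q)$, and it raises the expected log odds by at most $Qd_\theta$. An error of order $1/t$ requires about $\log t$ of each. The evidence is needed to choose the right convention, and the entropy is needed to spread the next trial over about $t$ dates. Whichever accumulates more slowly sets the rate.

For example, take $Q=2$, $W(m)=2m$ and $U(m)=2m+1$, so that $q=3/4$. Let signals be Gaussian, relabeled to lie in $(-1,1)$. Once the two means are $1.4$ standard deviations apart, $d_\theta>H(q)$. From there on $\kappa=q/(2H(q))\approx0.667$, however precise the signals become.

## 6 Discussion

### 6.1 Weak Coordination Motives

Some multiplicity of equilibria is necessary. For the next result only, I drop the requirement that the conventions be equilibria in both states.

**Proposition 2.** *Suppose that beliefs are bounded, and that in state 1 the profile $c^1$ is a strict equilibrium and the only Nash equilibrium. Then no equilibrium on the complete network has asymptotic learning.*

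With Song's payoffs this applies when $W(Q)<U(1)$. Under bounded beliefs and complete observation, the strength of coordination assumed in Section 3 is therefore the exact threshold, apart from the case of equality.

### 6.2 Correlated Signals

In Song's game, the first three theorems do not require independence within a community.

**Proposition 3.** *In Song's game, let the signal vectors of different communities be independent given $\theta$, each with density $f_\theta$ on $[-1,1]^Q$. Suppose that $f_\theta(s)$ is continuous, positive, symmetric in $s$ and log-supermodular in $(\theta,s)$. Suppose also that the marginal distribution functions satisfy $F_1<F_0$ on $(-1,1)$. Then Proposition 1 and Theorems 1–3 hold.*

One example is
$$f_\theta(s)\propto\exp\Big(\theta\sum_is_i-\lambda\sum_{i<j}(s_i-s_j)^2\Big),\qquad\lambda\ge0.$$
For large $\lambda$ the members almost share a signal. A growing window is still necessary, although a window of two suffices under exact sharing.

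### 6.3 Limits of the Results

The positive results concern existence. Playing $c^0$ forever is always an equilibrium, so learning cannot hold in all equilibria. In Song's game, trials at extreme beliefs approximate the mixed equilibrium, much as in Harsanyi's purification [10]. I do not claim that they survive risk dominance or a stability requirement.

The lower bounds for moving windows use the absence of outside public randomness, which publicly observed random community sizes would supply. The evidence bound in the proof of Theorem 4 does not use it. Hence, when $d_0,d_1\le H(q)$, a public randomizing device cannot improve on $\kappa$.

I do not characterize learning on networks outside the two classes of Definition 3.

## 7 Conclusion

Strong coordination motives can sustain exact learning among agents who never share their signals. On moving windows and transitive networks, a learning equilibrium exists precisely when neighborhoods grow without bound. On moving windows, the length of the window also determines the order of the best error. Two questions remain: which other networks permit learning, and whether a plausible adjustment process can lead communities to these equilibria.

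## APPENDIX

Write $\mathcal P_\theta$ for probability given $\theta$, so that $\mathcal P=(\mathcal P_0+\mathcal P_1)/2$. A finite history has positive probability in one state if and only if it does in the other. Histories of probability zero are ignored.

### Proof of Proposition 1

**Part (a).** Strictness makes both conventions stage equilibria. Suppose that a stage equilibrium gives $c^k$ probability close to one in one state. By mutual absolute continuity of $F_0$ and $F_1$, it does so in the other state as well, uniformly over strategies. Then $c_i^k$ is each agent's only best response in both states, so the equilibrium is $c^k$.

**Part (b).** Let $X_i\subset\Delta(A_i)^2$ be the set of pairs $(x_i^0,x_i^1)$ of conditional action distributions that agent $i$ can generate. By Dvoretzky, Wald and Wolfowitz [8], for finitely many atomless measures and finitely many actions this set is compact and convex, and each of its points is generated by a pure strategy. The two components of a pair have the same support.

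By conditional independence, ex ante payoffs are multilinear on $X=\prod_iX_i$. The best response correspondence $R_p$ on $X$ therefore has nonempty compact convex values and is upper hemicontinuous in $(p,x)\in[0,1]\times X$. For $p\in(0,1)$ its fixed points are the stage equilibria, after changing strategies on null sets.

Let $\delta_a\in X$ represent playing $a$ regardless of signals, and let $D=\{\delta_a:a\in A\}$.

**Lemma 1.** *For each $\eta>0$ there is $\rho<1$ such that (1) holds for every stage equilibrium, at any $p\in(0,1)$, whose distance from $D$ is at least $\eta$.*

*Proof.* Let $x_n\to x$, where $x_n$ is a stage equilibrium at $p_n\in(0,1)$, and suppose that $x^0=x^1$. I show that $x\in D$.

Take two actions $b,b'$ in the support of some $x_i^0$. For some $\omega>0$ and all large $n$, each is played with probability at least $\omega$ in state 0. Let $v_n^\theta$ be the payoff advantage of $b$ over $b'$ in state $\theta$ against $x_n$.

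Suppose that $(v_n^0,v_n^1)\ne(0,0)$ for infinitely many $n$. At signal $s$, the advantage has the sign of
$$(1-p_n)v_n^0+p_nv_n^1f_1(s)/f_0(s).$$
Since both actions are used, this expression is strictly monotone in $s$. Along a subsequence, one action, say $b$, is thus used only above a cutoff, and the other only below it.

Let $\ell(z)$ be the likelihood ratio at the $z$-quantile of $F_0$, and let $z_n\in[\omega,1-\omega]$ be the quantile of the cutoff. Then
$$\frac{x_{n,i}^1(b)}{x_{n,i}^0(b)}-\frac{x_{n,i}^1(b')}{x_{n,i}^0(b')}\ \ge\ \frac1\omega\int_{z_n}^{z_n+\omega}\ell(z)\,dz-\ell(z_n).$$
The right side is a continuous positive function of $z_n$, so it is bounded away from zero. The left side tends to zero, which is a contradiction.

Hence $v_n^0=v_n^1=0$ for large $n$. At $x$, every agent is then indifferent in both states among the actions she uses. By (R1), $x\in D$.

The closure of the set of equilibria in the lemma is compact and disjoint from $D$. On this closure $x^0\ne x^1$, and neither distribution is a point mass, because their supports coincide. Both expressions in (1) are therefore less than one there, and they are continuous. ∎

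It remains to find $\eta>0$ such that every $p$ has a fixed point at distance at least $\eta$ from $D$. I use the fixed point index for upper hemicontinuous correspondences with nonempty compact convex values [11]. It assigns an integer to each relatively open subset of $X$ with no fixed point on its relative boundary. It is additive, and it is invariant under homotopies that keep fixed points off that boundary. It equals one for a constant map whose value lies in the set, one for $X$ itself, and zero for a set without fixed points.

Fix $\bar p\in[0,1]$. The point $\delta_a$ is fixed under $R_{\bar p}$ exactly when $a$ is a cascade at $\bar p$. In that case, every firm agent's only best response near $\delta_a$ is to play $a_i$ always. By (R2) at most one agent is not firm, and then $\bar p\in(0,1)$. By (R1), none of her other actions ties with $a_i$ in both states against $a_{-i}$. Each therefore ties at no more than one signal, and her best response to $a_{-i}$ is also unique in $X_i$.

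It follows that, in a neighborhood of $\delta_a$, the only fixed point of $(1-\lambda)R_{\bar p}+\lambda\delta_a$ is $\delta_a$, for every $\lambda\in[0,1]$. So each cascade has index one.

Take small disjoint balls around the points of $D$ whose closures contain no other fixed points of $R_{\bar p}$. Their total index is at least two, since both conventions are cascades. By upper hemicontinuity and homotopy invariance, the same holds for all $p$ near $\bar p$. Since $X$ has index one, each such $R_p$ has a fixed point outside the balls. A finite cover of $[0,1]$ gives $\eta$, and Lemma 1 completes the proof. ∎

### Preliminaries for the Theorems

The proofs of Theorems 1–3 use the stage game only through Proposition 1. Fix one informative trial for each public belief.

For a finite partition $\mathcal C$ of histories, put
$$\Phi(\mathcal C)=\sum_{C\in\mathcal C}\sqrt{\mathcal P_0(C)\mathcal P_1(C)}.$$
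Guessing the more likely state given the cell errs with probability at most $\Phi(\mathcal C)$. Suppose that each cell is split by the outcome of a later informative trial, whose strategies depend only on the cell. By (1), this multiplies $\Phi$ by at most $\rho$. Each new piece also has at most $\rho$ times the probability of its cell, in either state.

In particular, let $Z_1,Z_2,\dots$ be the outcomes of successive informative trials, each held at the posterior given the earlier outcomes. Call $(Z_1,\dots,Z_n)$ a *record* of length $n$. Each such record has probability at most $\rho^n$ in each state, and the guess based on the record errs with probability at most $\rho^n$.

**Lemma 2.** *Consider an equilibrium with asymptotic learning on a moving window. Every realization $w$ of $h^T$ satisfies*
$$\mathcal P(h^T=w)\le\gamma^{-1}\sup_{t\ge T}\varepsilon_t. \tag{2}$$
*Consequently,*
$$\sum_{\tau\in B^T}\varepsilon_\tau\ge1-o(1). \tag{3}$$

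*Proof.* No community after $T$ observes a date earlier than $T-K(T)$. So $w$ determines play from date $T$ onward for as long as conventions are played.

If conventions were played forever, the same profiles would follow $w$ in both states. Then $\varepsilon_t\ge\frac12\min_\theta\mathcal P_\theta(h^T=w)>0$ for all $t\ge T$, contrary to learning. Thus $w$ determines a date $t\ge T$ at which a trial is held. Proposition 1(a) gives $\varepsilon_t\ge\gamma\mathcal P(h^T=w)$, which proves (2).

By (2), the probability that the window consists entirely of $c^0$, or entirely of $c^1$, tends to zero. A union bound gives (3). ∎

### Proof of Theorem 1

For moving windows, (3) rules out learning when $K$ is bounded. Sufficiency follows from Theorem 2, which is proved independently below.

Now let the structure be transitive. The profile $a^t$ depends only on the signals and private randomizations of $|B^t|+1$ communities. If $|B^t|$ is bounded along a subsequence, the error along it is at least the error of the best guess from a fixed number of signals. That error is positive.

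Suppose that $|B^t|\to\infty$. Define the depth $j(t)$ to be 1 if $B^t$ is empty and $1+\max_{\tau\in B^t}j(\tau)$ otherwise. Only finitely many communities have depth at most $k$. This follows by induction: a community of depth at most $k+1$ observes only communities of depth at most $k$, so its neighborhood has bounded size. Hence $j(t)\to\infty$.

Give each community of depth above 1 a parent in $B^t$ of depth $j(t)-1$. Its *lineage* consists of its parent, its parent's parent, and so on. By transitivity it observes its whole lineage.

List all finite words over $A$ in order of length as $v_1=\varnothing,v_2,\dots$. Let $V_t$ be the word formed by the outcomes of the trials in the lineage of $t$. If $V_t=v_{j(t)}$, community $t$ holds the informative trial for its public belief. Otherwise it plays the convention of the more likely state given $h^t$. It can compute $V_t$ recursively from its lineage's actions, so this defines an equilibrium.

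By induction along the lineage, $V_t=v_k$ for some $k\ge j(t)$, since each trial lengthens the word. So the lineage has held at least $n_t=|v_{j(t)}|$ trials, and $n_t\to\infty$.

The event $V_t=v_{j(t)}$ prescribes the dates and the outcomes of $n_t$ trials. Its probability is at most $\rho^{n_t}$.

By transitivity, $\mathcal P_\theta(h^t)$ is the product over $\tau\in B^t$ of the conditional probabilities $x_\tau^\theta(a^\tau\mid h^\tau)$. Write each $\sqrt{x_\tau^0x_\tau^1}$ as a probability distribution on $A$ times its total mass. That mass is at most one, and it is at most $\rho$ at a trial. Every realization of $h^t$ contains at least $n_t$ trials, so summing gives $\Phi\le\rho^{n_t}$ for the partition generated by $h^t$. Therefore $\varepsilon_t\le2\rho^{n_t}\to0$. ∎

### Proof of Theorem 2

**The code.** Choose integers $m$ and $r$ with $\rho^m\le1/2$ and $|A|^m\le2^r$, and let $M=r+m$. Time will be divided into blocks. A block of level $j\ge2$ consists of $M$ segments of $L=2^j$ dates, and it begins with a record of length $mj$. There are at most $L^r$ such records. Each has probability at most $1/L$, and the guess based on the record errs with probability at most $1/L$.

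Number these records $0,1,\dots$ in order of decreasing probability. If a record's number has base-$L$ digits $z_0,\dots,z_{r-1}$, with $z_0$ the least significant, put
$$y_0=z_0,\qquad y_k=z_0+z_k \pmod L\quad(1\le k<r).$$
The vector $(y_0,\dots,y_{r-1})$ determines the record.

Divide the list into consecutive groups of $L$ records. Within a group, $y_k$ takes each value at most once. Every record in the first group has probability at most $1/L$. Every record in a later group has at most $1/L$ times the total probability of the preceding group. Hence
$$\mathcal P(y_k=y)\le2/L\quad\text{for all }k\text{ and }y. \tag{4}$$

**Play.** Throughout a block, the *default* is the convention of the more likely state given the block's initial record. Communities play the default, with two exceptions.

1. In segment $k=0,\dots,r-1$, the community at position $y_k$ makes a mark.
2. If $K(t)\ge4M2^j$ at the block's first date $t$, the community at position $y_0$ in each of the last $m$ segments holds the next trial.

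The next block has level $j+1$ if these trials are held, and level $j$ otherwise. The sequence of levels is deterministic.

To start, choose $t_0$ with $K(t_0)\ge8M$. Earlier communities play $c^0$. The $2m$ communities beginning at $t_0$ hold trials, and a block of level 2 follows.

For some constant $C\ge5M$, the first date $t$ of every block of level $j$ satisfies
$$2M2^j\le K(t)\le C2^j.$$
The lower bound follows from the rule for changing levels. For the upper bound, choose $C$ to cover the first block, and note that $K$ rises by at most $M2^j$ during a block. At the start of the next block, $K$ is at most $(C+M)2^j\le C2^{j+1}$ if the level has risen, and at most $5M2^j$ if it has not.

**Equilibrium.** Each community sees the elapsed part of its own block and the whole preceding block, or the initial trials. Since $L\ge4$, the mark in each of the first $r$ segments of the preceding block is that segment's only minority profile. The community thus recovers that block's initial record, and then the dates and outcomes of all later trials. So the strategies are feasible.

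Conversely, all past actions are functions of the current record. The public belief is therefore the posterior given that record, and each prescribed trial is a stage equilibrium. This remains true if additional predecessors are observed. By (4),
$$\varepsilon_t\le3/L\le3(C+M)/K(t).$$

**Lower bound.** Suppose that $\varepsilon_t=o(1/K(t))$. If $K(T-K(T))\ge K(T)/4$ for infinitely many $T$, then the sum in (3) tends to zero along these dates, which is impossible.

Hence $K(T-K(T))<K(T)/4$ for all $T$ beyond some $T_0$. Iterating $T\mapsto T-K(T)$ gives $T\le T_0+\frac43K(T)$. It follows that $\varepsilon_t=o(1/t)$.

By (2), every complete history before $T$ has probability $O(1/T)$ in each state. The entropy of that history under $\mathcal P_\theta$ is thus at least $\log T-O(1)$. Only trials contribute to this entropy. The chain rule and Proposition 1(a) therefore bound it by
$$\log|A|\sum_{t<T}\mathcal P_\theta(\text{trial at }t)\le\frac{2\log|A|}\gamma\sum_{t<T}\varepsilon_t=o(\log T).$$
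This is a contradiction. ∎

### Proof of Theorem 3

Slow growth implies that, for each fixed $C$, the function $K$ changes by a factor $1+o(1)$ between $t$ and $t+CK(t)$. Applying (3) at $T=t+2K(t)$ shows that $\limsup K(t)\varepsilon_t\ge1$ in any equilibrium with learning. In other equilibria the limit superior is infinite.

For the converse, I compress the record so that one mark can carry it. Fix $\delta\in(0,1/4)$. Choose $n$ with $\rho^n\le\delta/2$, and put $J=\lceil2(n+1)/\delta\rceil$.

Starting from a sufficiently late date, divide time into epochs of $J+1$ cycles. In an epoch that begins at $t$, each cycle has a *main part* of $L=\lfloor(1-\delta)K(t)\rfloor$ dates, followed by a *spare part* of $\lfloor\delta K(t)\rfloor$ dates. Put
$$\mu=\frac1{(1-2\delta)L}.$$
The value of $L$ is nondecreasing across epochs, and the ratio of successive values tends to one.

**Packing.** Suppose we are given disjoint events, each of probability at most $\delta\mu$. Sort them into classes by their ratio $\mathcal P_1/\mathcal P_0$. Use one class for ratios above $L^4$ and one for ratios below $L^{-4}$. Use $O(\log L)$ further classes, within each of which the ratio varies by at most a factor of two.

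Within each class, merge the events greedily into *cells* of probability at most $\mu$. All but one cell in each class have probability at least $(1-\delta)\mu$.

**Play.** At the start of each cycle, histories are partitioned into cells, and each cell owns a different position in the main part. The default during the cycle is the convention of the more likely state given the realized cell. The community at that cell's position makes a mark.

Divide the cells present at the start of an epoch into $J$ batches of nearly equal size. Assign one batch to each cycle after the first. In that cycle, each cell of the batch receives its own slot of $n+1$ consecutive dates in the spare part. The choice of $J$ leaves enough room, provided there are at most $L$ cells.

If the realized cell has a slot, the first community in the slot makes a mark and the other $n$ hold informative trials. Each trial is held at the posterior given the cell and the earlier outcomes in the slot. All other communities play the default.

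The trials split the cells of the batch into events of probability at most $2\mu\rho^n\le\delta\mu$. Pack these into new cells, and give the new cells any positions that the surviving cells do not own. Enough positions exist. Every current cell comes from one of the last $2J$ packings, so the number of cells is at most
$$\frac1{(1-\delta)\mu}+O(\log L)=\frac{1-2\delta}{1-\delta}L+O(\log L)\le L.$$

To start, let the $\lceil2\log L/\log(1/\rho)\rceil$ communities just before the first epoch hold trials, and pack the resulting records. These communities see one another, and the first main part sees all of them. Earlier communities play $c^0$.

**Equilibrium.** A community in a spare part sees the whole main part of its cycle. The only minority profile there identifies the cell.

A community in a main part sees the whole preceding spare part, whose majority profile is the preceding default. The first departure from that default, if there is one, identifies the slot. This gives the old cell, the trial outcomes and hence the new cell. If there is no departure, the cell and the default are unchanged. The community sees each position that the cell could own, in either the current or the preceding cycle, so it finds the mark and identifies the cell. The strategies are therefore feasible.

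A community that holds a trial sees no further back than the preceding cycle, because its window is shorter than $2L$. During that cycle the same cell was in force and had no slot. The community's observation thus determines, and is determined by, the cell and the earlier outcomes in its slot. Its public belief is the prescribed posterior, so the trial is a stage equilibrium.

**Error.** Merging events whose likelihood ratios lie within a factor of two raises their contribution to $\Phi$ by at most a factor $\sqrt2$. Cells from the two extreme classes contribute at most $2L^{-2}$ in total. Over one epoch, therefore,
$$\Phi_{\rm new}\le\sqrt2\,\rho^n\,\Phi_{\rm old}+2L^{-2}\le\tfrac14\Phi_{\rm old}+2L^{-2}.$$
Hence $\Phi=O(L^{-2})$ at the start of every epoch. During an epoch it is at most $\Phi_{\rm old}+\Phi_{\rm new}$. So the default is wrong with probability $O(L^{-2})$.

At any date, at most one cell prescribes a departure from the default. Thus $\varepsilon_t\le(1+o(1))\mu$, and
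$$\limsup_{t\to\infty} K(t)\varepsilon_t\le\frac1{(1-\delta)(1-2\delta)}.$$
Since $\delta$ is arbitrary, the result follows. ∎

### Proof of Theorem 4

Fix a state $\theta$. In a trial, let $y$ and $y'$ be the probabilities that a given agent takes action $1-\theta$ in states $\theta$ and $1-\theta$, respectively.

**Lemma 3.** *In Song's game the following hold.*

*(a) In each stage equilibrium at $p\in(0,1)$, all agents have the same conditional action probabilities. Over all trials, $y$ and $y'$ are bounded away from 0 and 1, and (1) holds with a common $\rho<1$.*

*(b) Along any sequence of trials at which the public probability of $\theta$ tends to one, $y\to q$ and $\limsup d(y\|y')\le d_\theta$.*

*(c) One can select a trial at each belief so that, for both values of $\theta$, $d(y\|y')\to d_\theta$ in this limit.*

*Proof.* (a) Let $z_i^\vartheta$ be the probability that agent $i$ chooses 1 in state $\vartheta$. Let $G_i^\vartheta$ be her expected gain from doing so, and let $p_\vartheta$ be the public probability of $\vartheta$. Since $g_\vartheta$ is strictly increasing, $G_i^\vartheta-G_j^\vartheta$ is a positive multiple of $z_j^\vartheta-z_i^\vartheta$.

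Neither agent gains by adopting the other's strategy. Adding these two conditions gives
$$\sum_\vartheta p_\vartheta(z_i^\vartheta-z_j^\vartheta)(G_i^\vartheta-G_j^\vartheta)\ge0.$$
Hence $z_i^\vartheta=z_j^\vartheta$ in both states. The remaining claims follow from Proposition 1(a) and Lemma 1.

(b) Pass to a subsequence on which $(y,y')$ converges. The limit of $y$ is interior. If it were not $q$, then $\Gamma(y)$ would stay away from zero, and some constant action would eventually be a profitable deviation. So $y\to q$.

Suppose that the limit of $y'$ exceeds $1-q$. Eventually $\Gamma(1-y')<0$, so action $1-\theta$ is strictly better in state $1-\theta$. Since both actions are used, it is strictly worse in state $\theta$. It is therefore taken on the tail of signals least favorable to $\theta$, and $y'\to\alpha_\theta$.

Otherwise the limit of $y'$ lies in $[\beta_\theta,1-q]$, by the Neyman–Pearson lemma. The function $d(q\|\cdot)$ decreases on this interval, which proves (b).

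(c) Let the others choose 1 above a cutoff $z$. The gain from action 1 at signal $z$ is continuous in $z$. It is positive near $-1$ and negative near $1$, so it has a root. Since $F_1(z)<F_0(z)$ and $g_1>g_0$, the gain is larger in state 1 than in state 0, and so it increases with the agent's signal. The root thus defines a trial at every belief. For these trials, $y'\to\alpha_\theta$.

It remains to obtain the limit $\beta_\theta$ when $\beta_\theta\le1-q$. Let agents take action $1-\theta$ on the tail of signals *most* favorable to $\theta$, where the tail has probability $y$ in state $\theta$.

If $\beta_\theta=1-q$, then $y=q$ makes agents indifferent in both states. This is a trial at every belief.

If $\beta_\theta<1-q$, choose $\bar y>q$ so that $y'<1-q$ for all $y\in[q,\bar y]$. On this range, action $1-\theta$ is strictly worse in state $1-\theta$. Its gain at the cutoff signal is negative at $y=q$. That gain is positive at $y=\bar y$ once the belief is close enough to $\theta$. At a root between these values, $\Gamma(y)>0$, so the gain increases with the posterior probability of $\theta$. The strategy is therefore a trial. By (b), $y\to q$, and so $y'\to\beta_\theta$.

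Near each state, select whichever family has the larger limiting divergence. Elsewhere, use the first family. ∎

**Lower bound.** Consider an equilibrium with $e_t=O(1/t)$, so that $\varepsilon_t\le Qe_t=O(1/t)$. Let $N_T$ count the trials before date $T$, and let $\Lambda$ denote the public log odds of $\theta$.

By (1), the process $e^{-\Lambda/2}\rho^{-N_T}$ is a supermartingale under $\mathcal P_\theta$. So the probability that an $(n+1)$st trial is held at log odds $\Lambda\le M$ is at most $e^{M/2}\rho^n$. For each $M$, the expected number of trials held at such beliefs is therefore finite.

Fix $\delta>0$. Lemma 3(b) and the chain rules for entropy and divergence give
$$\begin{aligned}
\sum_{t<T}\mathcal P_\theta(a_1^t\ne\theta)&\ge(q-\delta)\,\mathbb E_\theta N_T-O(1),\\
\mathrm{Ent}_\theta(h^T)&\le Q(H(q)+\delta)\,\mathbb E_\theta N_T+O(1),\\
\mathrm{KL}_\theta(h^T)&\le Q(d_\theta+\delta)\,\mathbb E_\theta N_T+O(1).
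\end{aligned}$$
Here $\mathrm{Ent}_\theta$ is entropy under $\mathcal P_\theta$, and $\mathrm{KL}_\theta$ is the divergence of the law under $\mathcal P_\theta$ from the law under $\mathcal P_{1-\theta}$.

By (2), $\mathrm{Ent}_\theta(h^T)\ge\log T-O(1)$. The event $a_1^{T-1}=\theta$ has probability $1-O(1/T)$ in state $\theta$ and $O(1/T)$ in the other state. The data processing inequality then gives $\mathrm{KL}_\theta(h^T)\ge\log T-O(1)$.

Combining these bounds, averaging over $\theta$ and letting $\delta\to0$ yields
$$\sum_{t<T}e_t\ge(\kappa-o(1))\log T.$$
Hence $\limsup te_t\ge\kappa$.

**Upper bound: the number of trials.** Generate $Z_1,Z_2,\dots$ with the trials of Lemma 3(c). Put
$$I_n=-\log\mathcal P_\theta(Z_1,\dots,Z_n),\qquad \Lambda_n=\log\frac{\mathcal P_\theta(Z_1,\dots,Z_n)}{\mathcal P_{1-\theta}(Z_1,\dots,Z_n)}.$$
Both sequences have bounded increments, by Lemma 3(a).

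Let $w_k=(k+2)^2$. Let $\sigma_k$ be the first $n$ at which $|\Lambda_n|\ge w_k$ and the record has probability at most $e^{-w_k}$ in both states. Put $\nu_k=\min\{\sigma_k,k^3\}$. These stopping times do not depend on $\theta$ and are nondecreasing in $k$. For large $k$, each record stopped at $\nu_k$ has probability at most $e^{-w_k}$.

For large $k$ we also have
$$\mathcal P_\theta(\sigma_k>k^3)\le\mathcal P_\theta(\Lambda_{k^3}<w_k)\le e^{w_k/2}\rho^{k^3}\le e^{-w_k}.$$
A change of measure gives $\mathcal P_\theta(\Lambda_{\nu_k}\le-w_k)\le e^{-w_k}$. Therefore
$$\mathcal P_\theta\big(\Lambda_{\nu_k}\ge w_k,\ I_{\nu_k}\ge w_k\big)\ge1-2e^{-w_k}. \tag{5}$$

Fix $\delta>0$. On the event in (5), consider the next
$$b_k=\left\lceil\frac{(1+\delta)(2k+5)}{Q\min\{H(q),d_\theta\}}\right\rceil$$
trials. During them $\Lambda_n\ge w_k-O(k)$, which tends to infinity. So the conditional mean increments of $I_n$ and $\Lambda_n$ are $QH(q)+o(1)$ and $Qd_\theta+o(1)$, and each agent errs with conditional probability $q+o(1)$.

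By the Azuma–Hoeffding inequality, both sequences rise by at least $2k+5=w_{k+1}-w_k$ over these trials, except with probability exponentially small in $k$. When they do, $\nu_{k+1}\le\nu_k+b_k$. In every case $\nu_{k+1}\le(k+1)^3$.

Let $C_k$ be the expected number of mistakes made by member 1 in trials $\nu_k+1,\dots,\nu_{k+1}$. Given $\theta$, this expectation is at most $(q+o(1))b_k+o(1)$. Averaging over $\theta$ and letting $\delta\to0$ gives
$$C_k\le(2\kappa+o(1))k. \tag{6}$$

**Upper bound: the schedule.** Put $T_k=\lceil e^{k^2}\rceil$. Phase $k$ consists of the dates $T_k<t\le T_{k+1}$, and it will hold trials $\nu_k+1,\dots,\nu_{k+1}$. Define
$$\kappa_k=\frac{C_k+1}{\sum_{T_k<t\le T_{k+1}}1/t\;-\;(k+1)^3/T_k}.$$
The denominator is $2k+1+o(1)$, so (6) gives $\limsup\kappa_k\le\kappa$.

List the records $v$ with $\nu_k\le|v|<\nu_{k+1}$ in order of length. Whether a record belongs to this list is determined by the record itself. Give $v$ a weight equal to $\mathcal P(v)$ times the conditional probability that member 1 errs in the trial following $v$. Each weight is at most $e^{-w_k}$, and the weights sum to $C_k$.

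Assign the records, in this order, to the dates of the phase. Move on from date $t$ as soon as its total weight reaches $\kappa_k/t$ or the records of the current length are exhausted. At most $(k+1)^3$ dates are left for the second reason. If the dates ran out before the records did, the weight assigned would be at least $C_k+1$, which is impossible. So every record receives a date, and longer records receive strictly later dates.

In phase $k$, community $t$ holds the next trial if the current record is assigned to $t$. Otherwise it plays the convention favored by $(Z_1,\dots,Z_{\nu_k})$. To start, fix a large $k_0$. The first $\nu_{k_0}$ communities hold trials, and the others play $c^0$ until phase $k_0$ begins.

Every history determines the current record and is determined by it, so these strategies form an equilibrium. By (5) and the assignment rule, every date in phase $k$ has
$$e_t\le\kappa_k/t+3e^{-w_k}.$$
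Since $T_{k+1}e^{-w_k}\to0$, we obtain $\limsup te_t\le\kappa$. ∎

### Proof of Proposition 2

By upper hemicontinuity of $R_p$, all stage equilibria converge to $\delta_{c^1}$ as $p\to1$. With bounded beliefs, posteriors also converge to one uniformly in the signal. Strictness then gives $\bar p<1$ such that $c^1$ is the only stage equilibrium at any $p\ge\bar p$.

Under asymptotic learning, $\mathcal P(\theta=1\mid a^t=c^1)\to1$. Hence some history has public belief at least $\bar p$. After that history $c^1$ is played forever. The history has positive probability in state 0, which contradicts learning. ∎

### Proof of Proposition 3

It suffices to establish Proposition 1. The densities are bounded above and away from zero. So if a convention has probability close to one in one state, each agent assigns probability close to one to the others following it, given any signal and either state. Strictness then proves part (a).

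For part (b), let $V_p(s,z)$ be the gain from action 1 at signal $s$ when the others choose 1 above $z$. This function is continuous on $[0,1]\times[-1,1]^2$, and
$$V_p(-1,-1)>0>V_p(1,1).$$
Hence $V_p(z,z)=0$ has a solution for every $p$, and all solutions lie in one compact subinterval of $(-1,1)$.

For variables with a log-supermodular density, the conditional expectation of a nondecreasing function is nondecreasing in the conditioning variables [12, Theorem 5]. The gain from action 1 is nondecreasing in the state and in the others' signals. Thus $V_p(s,z)$ is nondecreasing in $s$, and each solution defines a stage equilibrium.

For every interior cutoff, the two distributions of the action profile are distinct and have full support. Compactness gives (1). ∎
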